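# The exact regret of learning payoffs in skill-based queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study routing in a skill-based queueing system whose customer–server matches yield Bernoulli payoffs with unknown means $\theta$. Van Kempen, Sanders, Sloothaak and Wolf obtained regret $O(\ln^{2\beta}t)$, for any $\beta>1$, on nondegenerate instances. We construct a policy with regret $(C(\theta)+o(1))\ln t$ for every $\theta$, including degenerate instances and instances with several optimal solutions. The constant is optimal among policies that rarely lose a fixed fraction of the optimal payoff. The policy does not know the horizon and solves only linear programs of polynomial size. We also answer a question of the same authors in the negative: consistency in expectation does not imply a logarithmic lower bound in this model.

## 1 Introduction

In a contact center or a computing cluster, the value of a service depends on who provides it to whom. These values are often learned during operation. Such learning is constrained, because every customer must be served, good servers have limited capacity, and a payoff is seen only when the customer leaves.

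Van Kempen, Sanders, Sloothaak and Wolf [1] formulated this problem for skill-based queues, measuring regret against an optimal transport linear program (LP). Their main theorem bounds the regret by a multiple of $|\mathcal A|\ln^{2\beta}t$, where $\beta>1$ and $\mathcal A$ is the possibly exponentially large set of vertices of the LP. Their lower bound has order $\ln t$. We close this gap, including the leading constant. Three observations drive the analysis.

*Why the queues need not reach equilibrium.* If the routing rates are feasible at every instant, each queue stays below a stable $M/M/1$ queue, however often the rates change. The warmup periods of [1] can therefore be dropped.

*Why the load constraint affects the lower bound.* The model limits server loads only in expectation. A policy can thus offset a learning error on one sample path by working a server harder on another. A valid lower bound must exclude this.

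*Why the vertices need not be enumerated.* A transport plan is optimal unless some cycle improves it. Deciding whether a statistically plausible improving cycle exists is a shortest path problem, and planning the exploration that excludes all such cycles is a small LP.

### 1.1 Main contributions

**Regret lower bound.** Theorem 1 gives the lower bound $C(\theta)\ln t$ for *reliable* policies, defined in (4). On nondegenerate instances, $C(\theta)$ is the constant proposed in [1]. Theorem 2 shows that a hypothesis of this kind is needed. Neither the consistency condition assumed in [1] nor the one proposed there as an open question suffices.

**Adaptive routing algorithm.** Up to time $t$, Algorithm 1 solves $O(L\ln t)$ LPs of polynomial size in expectation, where $L$ is the number of compatible pairs.

**Regret upper bound.** Our main result, Theorem 3, states that the regret of Algorithm 1 satisfies $R^\theta(t)/\ln t\to C(\theta)$ for every $\theta$. It also gives finite-time bounds with a factor $L$ in place of $|\mathcal A|$, an improvement suggested in [1].

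### 1.2 Related literature

Statements from [1] refer to the arXiv version of December 2024. The abstract of the journal version also reports polylogarithmic regret. The follow-up [2] is empirical and uses a variant that solves the LP with upper confidence bounds (UCB) as payoffs. Related queueing models are treated in [3, 4].

The constant $C(\theta)$ is of Graves–Lai type [5]. Such constants are attained in structured bandits without queues [6–9], typically under a uniqueness assumption on the optimal action. Burnetas, Kanavetas and Katehakis [10] attain a constant of the form (7) in bandits with pathwise resource constraints and immediate feedback.

On the computational side, the closest work is by Cuvelier, Combes and Gourdin [11]. They solve the Graves–Lai program for several Gaussian semi-bandits in polynomial time, but for matchings they obtain only a constant-factor approximation. Our feasible regions include bipartite perfect matching polytopes, and we attain the exact constant.

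We borrow several ideas. Exploring, testing and falling back on UCB follows [7]. Accumulating exploration plans and checking them with a likelihood test is as in [8]. Optimizing over a cone of sample counts and discretizing the means appear in [11]. The UCB estimate adapts [12], with delays handled in the spirit of [13]. That weak consistency can permit sublogarithmic regret in ordinary bandits is known [14]. The new point in Theorem 2 is that this happens here even with polylogarithmic regret on every instance.

### 1.3 Outline

Section 2 describes the model, Section 3 the lower bound, and Section 4 the algorithm and its guarantees. Section 5 evaluates the constant in two examples. The appendices contain the proofs.

## 2 Model description

### 2.1 Arrival and service process

There are customer types $\mathcal I=\{1,\dots,I\}$, servers $\mathcal J=\{1,\dots,J\}$, and a set $\mathcal L$ of $L$ compatible pairs $e=(ij)$, called lines. Every server has a line. Type-$i$ customers arrive in independent Poisson streams of rate $\lambda_i>0$. Service times at server $j$ are independent and exponential with rate $\mu_j$. The system starts empty. We choose the time unit so that $\sum_i\lambda_i=1$, which does not affect the coefficient of $\ln t$.

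The $m$th departure on line $e$ reveals a Bernoulli payoff $Y_{e,m}$ with mean $\theta_e$, independent of all other primitives. The vector $\theta\in[0,1]^{\mathcal L}$ is the only unknown. Let $\hat\theta_e[m]$ be the average of the first $m$ payoffs on $e$, with $\hat\theta_e[0]=0$.

We write $\mathrm{kl}(p,q)$ for the Bernoulli Kullback–Leibler divergence. Set $\mathrm{kl}^+(p,q)=\mathrm{kl}(p,q)$ if $p<q$, and $\mathrm{kl}^+(p,q)=0$ otherwise. This function is lower semicontinuous, nonincreasing in $p$ and nondecreasing in $q$.

### 2.2 Routing policies

A policy assigns customers to servers using the observed history and independent randomization. Let $D_e(t)$ count the departures on line $e$ by time $t$. Fix a slack $\varepsilon>0$, and put $c_j=\mu_j-\varepsilon$ and $M=\max_j\mu_j/\varepsilon$. Following [1], we consider *admissible* policies: for all $\theta$, $i$ and $j$,

$$\sup_{t\ge0}\Big(\lambda_it-\sum_j\mathbb E^\theta D_{ij}(t)\Big)<\infty,\qquad \sum_i\mathbb E^\theta D_{ij}(t)\le c_jt\quad\text{for all }t\ge0.\tag{1}$$

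### 2.3 Optimal transport LP

We represent unused capacity by a dummy type $0$, joined to each server by an edge $(0j)$ with known payoff zero. Let $\mathcal E$ consist of the lines and these edges. The resulting graph has $n=I+J+1$ nodes. Define

$$P=\Big\{x\in\mathbb R^{\mathcal E}_{\ge0}:\ \sum_jx_{ij}=\lambda_i\ (i\in\mathcal I),\ \ \sum_{i\ge0}x_{ij}=c_j\ (j\in\mathcal J)\Big\},\qquad V(\theta)=\max_{x\in P}\theta\cdot x.$$

Our only assumption is that some $x^\circ\in P$ has $\sigma:=\min_{e\in\mathcal L}x^\circ_e>0$. This holds whenever $P$ has a nondegenerate vertex, as in [1]. Indeed, the support of such a vertex is a spanning tree. One can push flow around the cycle closed by any other line and average the resulting points.

Let $K=\{sx:s\ge0,\ x\in P\}$ and $|y|=\sum_{e\in\mathcal L}y_e$, so that $|x|=1$ on $P$. A vector $y\in K$ describes routing at rates $y/|y|$ for a time $|y|$. Its cost is

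$$G(y)=|y|V(\theta)-\theta\cdot y.$$

On $P$ we have $0\le G\le1$. Let $d$ be the smallest positive value of $G$ at a vertex, with $d=1$ if there is none.

Let $S^\theta\subseteq\mathcal E$ be the union of the supports of the optimal solutions. Every solvable LP has a strictly complementary optimal pair [15]. Hence there are dual variables $v_i,w_j$, with $v_0=0$, for which $\phi_{ij}=v_i+w_j-\theta_{ij}$ satisfies

$$\phi_e=0\ \text{ on }S^\theta,\qquad\phi_e>0\ \text{ off }S^\theta,\qquad G(y)=\phi\cdot y\ \text{ on }K.\tag{2}$$

For $S\subseteq\mathcal E$, the digraph $\mathcal G(S)$ has a forward arc $i\to j$ for every $(ij)\in\mathcal E$ and a backward arc $j\to i$ for every $(ij)\in S$. The *$\xi$-gain* of a walk adds $\xi_e$ for each forward arc and subtracts $\xi_e$ for each backward arc.

**Lemma 1.** *Let $\bar x\in P$ have support $S$.*

*(a) If $\mathcal G(S)$ has a directed cycle with positive $\xi$-gain, then $V(\xi)>\xi\cdot\bar x$.*

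*(b) If $S^\theta\not\subseteq S$, then $\mathcal G(S)$ has a directed cycle that uses an edge outside $S$ and has nonnegative $\theta$-gain.*

*(c) The $\theta$-gain of a closed walk in $\mathcal G(S^\theta)$ is minus the sum of $\phi_e$ over its arcs.*

### 2.4 Regret formulation

The regret is

$$R^\theta(t)=tV(\theta)-\sum_{e\in\mathcal L}\theta_e\,\mathbb E^\theta D_e(t).\tag{3}$$

We call a policy *reliable* if, for all $\xi\in[0,1]^{\mathcal L}$ and all $\eta,a>0$,

$$\mathbb P^\xi\big(\xi\cdot D(t)\le(V(\xi)-\eta)t\big)=o(t^{a-1}).\tag{4}$$

A *rate policy* chooses a predictable process $x(t)\in P$. It sends a type-$i$ customer arriving at time $t$ to server $j$ with probability $x_{ij}(t)/\lambda_i$, and each server works in order of arrival. The number $N_e(t)$ of customers sent over $e$ then has compensator $X_e(t)=\int_0^tx_e(s)\,ds$. Let $Q_j(t)$ be the number of customers at server $j$.

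**Lemma 2.** *Every rate policy is admissible and has the following properties.*

*(a) $\mathbb P(Q_j(t)\ge h)\le\exp(-h/M)$ and $\mathbb EQ_j(t)\le M$ for all $t,h\ge0$.*

*(b) $0\le R^\theta(t)-\mathbb E^\theta\int_0^tG(x(s))\,ds\le JM$.*

*(c) If $R^\xi(t)=o(t^a)$ for all $\xi$ and all $a>0$, then the policy is reliable.*

For rate policies, reliability is thus implied by the usual consistency requirement of the bandit literature.

## 3 Regret lower bound

### 3.1 Regret decomposition

For an admissible policy, put $y_e(t)=\mathbb E^\theta D_e(t)$ on lines and $y_{0j}(t)=c_jt-\sum_{i\ge1}y_{ij}(t)\ge0$. Substituting $\theta_{ij}=v_i+w_j-\phi_{ij}$ in (3) gives the decomposition of [1]:

$$R^\theta(t)=\phi\cdot y(t)+\sum_{i\in\mathcal I}v_i\Big(\lambda_it-\sum_jy_{ij}(t)\Big)=\phi\cdot y(t)+O(1).\tag{5}$$

### 3.2 Regret lower bound

Let $\Delta(\theta)$ be the set of $\xi\in[0,1]^{\mathcal L}$ that agree with $\theta$ on $S^\theta$, have $\mathrm{kl}(\theta_e,\xi_e)<\infty$ on every line, and satisfy $V(\xi)>V(\theta)$. Define

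$$C(\theta)=\inf\Big\{G(y):\ y\in K,\ \ \sum_{e\in\mathcal L}y_e\,\mathrm{kl}(\theta_e,\xi_e)\ge1\ \text{ for all }\xi\in\Delta(\theta)\Big\}.\tag{6}$$

This constant is finite. For $\xi\in\Delta(\theta)$, a $\xi$-optimal vertex $x$ is not $\theta$-optimal, so $(\xi-\theta)\cdot x>d$. By Pinsker's inequality, $x^\circ/(2\sigma d^2)$ is then feasible in (6).

**Theorem 1.** *Every admissible and reliable policy satisfies $\liminf_{t\to\infty}R^\theta(t)/\ln t\ge C(\theta)$ for all $\theta\in[0,1]^{\mathcal L}$.*

**Proposition 1.** *Suppose that $S^\theta$ connects all $n$ nodes, as it does when some optimal vertex is nondegenerate. Then*

$$C(\theta)=\sum_{e\in\mathcal L\setminus S^\theta:\ \theta_e+\phi_e<1}\frac{\phi_e}{\mathrm{kl}(\theta_e,\theta_e+\phi_e)}.\tag{7}$$

### 3.3 The role of consistency

Let $x^\xi$ denote the optimal vertex for $\xi$, with a fixed choice in case of ties. Theorem 1 of [1] asserts the lower bound with constant (7) under the condition

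$$\mathbb P^\xi(D_e(t)<b\ln t)\to0\quad\text{for all }\xi,\ b>0\text{ and lines with }x^\xi_e>0.\tag{8}$$

Its authors ask whether a similar bound holds under the condition

$$tx^\xi_e-\mathbb E^\xi D_e(t)=o(t^b)\quad\text{for all }\xi,\ b>0\text{ and }e\in\mathcal L.\tag{9}$$

**Theorem 2.** *Consider the complete network with $I=J=2$, $\lambda=(0.5,0.5)$, $\mu=(2,0.4)$ and $\varepsilon=0.3$. Some admissible policy satisfies both (8) and (9) and has*

$$R^\theta(t)=O(\ln^{2/3}t)$$

*for every $\theta\in(0,1)^4$ with $\theta_{12}<\theta_{11}$ and $\theta_{22}<\theta_{21}$. For these $\theta$ we have $C(\theta)>0$.*

This network meets the structural assumptions of [1]. So the question has a negative answer, and the lower bound of [1] needs a stronger hypothesis than (8). The change of measure in its proof produces a factor $t^{1-a}$, which a probability that is merely $o(1)$ does not absorb.

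## 4 Adaptive queue routing policy

### 4.1 Description of the algorithm

Episode $k\ge1$ is the interval $(T_{k-1},T_k]$, where $T_0=0$ and $T_k=\exp(k+1)$. At its start, set

$$\delta_k=\frac1{\lceil k^{1/4}\rceil},\quad b_k=k+(2L+1)\ln(k^2+1),\quad m^k_e=\min\{D_e(T_{k-1}),k^2\},\quad p^k_e=\hat\theta_e[m^k_e].$$

The grid of episode $k$ is $\{0,\delta_k,\dots,1-\delta_k\}$. For $a\in[0,1]$, let $[a]_k$ be the largest grid point not exceeding $a$. Then $0\le a-[a]_k\le\delta_k$.

The algorithm forms an estimate $S_k$ of $S^\theta$. An *exit walk* $\omega$ is a closed walk in $\mathcal G(S_k)$ with at most $n$ arcs whose first arc belongs to an edge outside $S_k$. Each of its passages through a line $e\in\mathcal L\setminus S_k$ carries a *label* $q$ from the grid, representing a hypothetical payoff of that line.

The *score* of $\omega$ is its gain when labelled passages are valued at their labels, lines in $S_k$ at $[p^k_e]_k$, and dummy edges at zero. Let $\mathcal W_k(h)$ be the set of exit walks with score at least $-hn\delta_k$. The evidence against $\omega$, given sample sizes $y$ and means $p$, is

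$$H(\omega;y,p)=\sum_{(e,q)\in\omega}y_e\,\mathrm{kl}^+(p_e,q),$$

where the sum runs over the labelled passages.

**Algorithm 1.** Run the rate policy that does the following in episode $k$.

1. *Estimate the optimal face.* For each $f\in\mathcal E$, find a vertex of $P$ maximizing $p^k\cdot x+\sqrt{\delta_k}\,x_f$. Let $\bar x^k$ be the average of these vertices and $S_k$ its support.

2. *Plan.* Let $y^k$ minimize $\hat G_k(y)=|y|(V(p^k)+2\delta_k)-p^k\cdot y$ subject to
$$y\in K,\qquad|y|\le k,\qquad H(\omega;y,p^k+2\delta_k)\ge1\ \text{ for all }\omega\in\mathcal W_k(5).\tag{10}$$
If (10) is infeasible, set $y^k=0$.

3. *Test.* Check whether
$$m^k_e\ge b_k/\delta_k^2\ \text{ for all }e\in S_k\cap\mathcal L,\qquad H(\omega;m^k,p^k)>b_k\ \text{ for all }\omega\in\mathcal W_k(2).\tag{11}$$
If so, let $F_k$ be the face of $P$ formed by the points supported in $S_k$. Otherwise let $F_k=P$.

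4. *Explore.* Route at rates $x^\circ$ for a time $k^{-1/3}$, at rates $\bar x^k$ for a time $k$, and at rates $y^k/|y^k|$ for a time $|y^k|$.

5. *Exploit.* Until $T_k$, let $x(t)$ be a vertex of $F_k$ maximizing $U(t)\cdot x$. Here $U_e(t)=\min\{1,\hat\theta_e[m]+\sqrt{k/m}\}$, where $m$ is the largest power of two not exceeding $D_e(t-)$. If $D_e(t-)=0$, then $U_e(t)=1$.

Exploration lasts at most $2k+1<T_k-T_{k-1}$, so it fits in the episode.

### 4.2 Regret upper bound

**Theorem 3.** *Algorithm 1 is admissible and reliable, and satisfies (8). For every $\theta\in[0,1]^{\mathcal L}$ the following hold.*

*(a) The regret satisfies*
$$\lim_{t\to\infty}\frac{R^\theta(t)}{\ln t}=C(\theta).$$

*(b) For all $t\ge3$,*
$$R^\theta(t)\le\min\Big\{\frac{64L\ln t}{d},\ 16\sqrt{Lt\ln t}\Big\}+3LM\ln t+36L+(1+\ln t)^2.$$
*The simpler policy that runs only Line 5, with $F_k=P$, satisfies this bound without the last term.*

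*(c) Up to time $t\ge3$, the algorithm solves an expected number $O(L\ln t)$ of LPs and shortest path problems. Each has $O(n^3L\sqrt{\ln t})$ variables and constraints. The implied constants are absolute.*

### 4.3 Proof outline

Fix $\theta$. In the asymptotic estimates below, constants may depend on $\theta$ and the network. A sequence is *negligible* if it is $O(k^{-a})$ for every $a>0$. Episode $k$ is *accurate* if $\|p^k-\theta\|_\infty\le\delta_k$. Let $x_{\min}$ be the smallest positive coordinate of any vertex of $P$.

**Step 1. Counting departures.** Random arrivals and waiting cost only a lower-order number of samples.

**Lemma 3.** *Outside an event of negligible probability, episode $k$ is accurate and, for all lines $e$ and all $u\in[\sqrt k,k^2]$,*
$$X_e(T_{k-1})\ge u\quad\Longrightarrow\quad m^k_e\ge u-3u^{3/5}.\tag{12}$$

**Step 2. Bounding the cost of a plan.** Each episode buys one unit of evidence against every relevant walk, at an asymptotic price of at most $C(\theta)$.

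**Lemma 4.** *For every $\gamma>0$ there is a deterministic $k_\gamma$ such that the following holds in every accurate episode $k\ge k_\gamma$. We have $S_k=S^\theta$ and $\bar x^k_e\ge x_{\min}/|\mathcal E|$ on $S^\theta$. Moreover, (10) is feasible and $G(y^k)\le C(\theta)+\gamma$.*

**Step 3. Passing the test.** Evidence is linear in the sample sizes, so it adds up over episodes. The plans $y^k$ need not converge.

**Lemma 5.** *Let $B_k$ be the event that (11) fails or $S_k\ne S^\theta$. Then $\mathbb P(B_k)$ is negligible.*

**Step 4. Bounding the cost of exploitation.** A wrong face is rarely accepted, and UCB limits the loss when the test fails.

**Lemma 6.** *There are numbers $\beta_k$ with $\sum_kT_k\beta_k\le33L$ such that, with probability at least $1-\beta_k$, throughout Line 5 of episode $k$,*
$$G(x(s))\le\sum_{e\in\mathcal L}x_e(s)\min\Big\{1,\sqrt{8k/D_e(s-)}\Big\}.\tag{13}$$
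*The same holds for the policy that runs only Line 5.*

### 4.4 Discussion

In [1], the bound carries a mixing factor that grows as $\varepsilon\downarrow0$. In Theorem 3(a), the slack enters only through the capacities $c_j$, so waiting has no first-order cost. The convergence in (a) may be slow, as we have not tuned the lower-order terms.

Like [1], we assume known arrival and service rates. Our optimality statement concerns reliable policies. Theorem 2 shows that under (9) alone the best constant can be smaller, and we do not determine it in general.

## 5 Examples

**A nondegenerate system.** The small example of [1] has $\lambda=(10,10)$, $\mu=(15,12)$, $\varepsilon=0.5$ and $(\theta_{11},\theta_{12},\theta_{21},\theta_{22})=(0.4,0.1,0.3,0.01)$. Only line $(12)$ is suboptimal, with $\phi_{12}=0.01$. By (7), the regret of Algorithm 1 is asymptotic to $0.01\ln t/\mathrm{kl}(0.1,0.11)\approx19.05\ln t$. With the parameters used in [1], the upper bound there is about $9435\ln^{2.02}t$.

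**A degenerate system.** Take the complete $2\times2$ network with $\lambda_i=c_j=1/2$. Let $\theta_{11}=\theta_{22}=a$ and $\theta_{12}=\theta_{21}=b$, with $0<b<a<1$. Every $y\in K$ has $y_{12}=y_{21}$, and the alternatives are those with $\xi_{12}+\xi_{21}>2a$. Convexity of $\mathrm{kl}(b,\cdot)$ gives $C(\theta)=(a-b)/\mathrm{kl}(b,a)$. If $2a-b\ge1$, no change of a single payoff gives an alternative. The joint changes in (6) are therefore necessary.

## Appendix A. Proof of Theorem 1

Assume the lower limit is finite, and let $t\to\infty$ along a sequence attaining it. By (2) and (5), we may pass to a subsequence on which $y_e(t)/\ln t$ converges to a finite $z_e$ for every $e\notin S^\theta$. The lower limit equals $\sum_{e\notin S^\theta}\phi_ez_e$.

Hoffman's bound [16] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, with a constant depending only on the constraint matrix. By (1), $y(t)$ is therefore within $O(1)$ of $tP\subseteq K$. The projection of $K$ onto the coordinates outside $S^\theta$ is a finitely generated cone, hence closed. So some $y^*\in K$ agrees with $z$ off $S^\theta$, and $G(y^*)$ equals the lower limit. It remains to show that $y^*$ is feasible in (6).

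Fix $\xi\in\Delta(\theta)$, and let
$$A_t=\{\xi\cdot D(t)\le t(V(\theta)+V(\xi))/2\}.$$
Reliability gives $\mathbb P^\xi(A_t)=o(t^{a-1})$ for every $a>0$.

Under $\mathbb P^\theta$, the variable $\theta\cdot D(t)/t-V(\theta)$ has mean at most $O(1/t)$, by (5). Its negative part is bounded and tends to zero in probability, by (4). Hence the variable tends to zero in $L^1$. Also,
$$\mathbb E^\theta|(\xi-\theta)\cdot D(t)|\le\sum_{e\in\mathcal L\setminus S^\theta}y_e(t)=O(\ln t).$$
Thus $\mathbb P^\theta(A_t)\to1$.

Only payoffs contribute to the likelihood ratio of the histories up to time $t$, and $\{D_e(t)\ge m\}$ is independent of $Y_{e,m}$. The divergence between the two laws is therefore $\sum_ey_e(t)\mathrm{kl}(\theta_e,\xi_e)$. As in [17], the data processing inequality gives
$$\sum_{e\in\mathcal L}y_e(t)\,\mathrm{kl}(\theta_e,\xi_e)\ge\mathbb P^\theta(A_t)\ln\frac1{\mathbb P^\xi(A_t)}-\ln2\ge(1-a-o(1))\ln t.$$
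The terms with $e\in S^\theta$ vanish. Dividing by $\ln t$, then letting $t\to\infty$ and $a\downarrow0$, yields $\sum_ey^*_e\mathrm{kl}(\theta_e,\xi_e)\ge1$. ∎

## Appendix B. Proof of Theorem 2

Describe routing rates by $(x_{12},x_{22})$, with all other customers going to server 1. Then $P$ is the triangle with nondegenerate vertices $z^0=(0,0)$, $z^1=(0.1,0)$ and $z^2=(0,0.1)$.

For a payoff vector $\xi$, put $a_0=0$ and $a_i=\xi_{i2}-\xi_{i1}$. Let $h^*$ be the smallest index maximizing $a_h$, and take $x^\xi=z^{h^*}$. For $\theta$ as in the theorem, (7) gives
$$C(\theta)=\sum_{i=1}^2\frac{\theta_{i1}-\theta_{i2}}{\mathrm{kl}(\theta_{i2},\theta_{i1})}>0.$$

*The policy.* Customers are routed randomly on arrival and served in order. Round $k$ consists of four windows of length $k^7$ and a main period of length $\exp(k^3)$. A *trial* uses $k$ fresh payoffs from each line. It succeeds if the resulting estimate of $a_1$ or $a_2$ is positive. Let $\pi_k$ be its success probability.

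To *request* $r$ samples in a window, tag the first $r$ customers routed over each line in that window. Keep $x_{i2}=0.05$ until line $(i2)$ has $r$ tagged customers or the window ends. Whenever no other rates are specified, use $z^0$.

In window 1, request one trial. If it has been observed to succeed by the end of window 2, request in window 3 another $2k^4$ trials and a separate batch of $k^6$ samples per line. Window 4 allows these customers to leave.

We may regard the payoffs for an infinite sequence of trials and for the batch as drawn independently in advance. Let $\Gamma$ be the number of trials after the first that are needed for $k^4$ successes, and set
$$W=\min\{\Gamma/k^4,2\}\in[1,2].$$
The requested trials determine $W$. This is a truncated inverse sampling estimate of $1/\pi_k$ [18]. Let $\hat h$ maximize $\hat a_h-h/k$, where $\hat a$ is computed from the batch. If the first trial succeeded and all requested data arrived on time, use rates $Wz^{\hat h}$ in the main period.

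*Admissibility.* The arrival intensities at the two servers never exceed $1<\mu_1$ and $0.2<\mu_2$. The coupling in the proof of Lemma 2 thus bounds the expected queue lengths. The load constraint at server 1 holds since $1<c_1$.

At server 2, the intensity is at most $0.1=c_2$ in the windows. In the main period its expectation is at most $0.1\,\pi_k\mathbb EW$. This is at most $0.1$, because $\mathbb E\Gamma=k^4/\pi_k$ when $\pi_k>0$. So (1) holds.

*Consistency.* Below, $\kappa>0$ is a constant depending on $\xi$. A request needs at most $3k^6$ customers per line, routed at rate at least $0.05$ during a time $k^7$. Poisson tail bounds and the geometric tails of the queue lengths show that they are routed in that window, and served by the end of the next, except with probability $O(\exp(-\kappa k^7))$.

By Hoeffding's inequality, $|\hat a_h-a_h|<1/(2k)$ for all $h$, except with probability $O(\exp(-\kappa k^4))$. For large $k$, these inequalities imply $\hat h=h^*$.

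If $h^*\ne0$, then $\pi_k\to1$. Once $\pi_k\ge3/4$, we have $\mathbb P(\Gamma>r)\le\exp(-r/8)$ for integers $r\ge2k^4$. Hence $\pi_k\mathbb EW=1-O(\exp(-\kappa k^4))$.

Whether or not $h^*=0$, the expected rates in the main period are therefore $z^{h^*}+O(\exp(-\kappa k^4))$. These errors remain summable after multiplication by $\exp(k^3)$. Only $O(\ln^{1/3}t)$ rounds begin by time $t$, and their windows have total length $O(\ln^{8/3}t)$. Thus $|tx^\xi_e-\mathbb E^\xi D_e(t)|=O(\ln^{8/3}t)$, which proves (9).

For (8), note that the lines $(i1)$ always have rate at least $0.3$. Suppose that $h^*\ne0$ and that $t$ lies in round $k$, so $\ln t=O(k^3)$. With probability tending to one, line $(h^*2)$ had rate at least $0.1$ during the previous main period, of length $\exp((k-1)^3)$. Since the expected queue lengths are bounded, (8) follows.

*Regret.* If $a_1,a_2<0$, then $\pi_k\le2\exp(-\kappa k)$. The expected number of customers sent to server 2 in round $k$ is at most
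$$2k+6k^6\pi_k+O(\exp(k^3-\kappa k^4)).$$
Summing over $O(\ln^{1/3}t)$ rounds gives $O(\ln^{2/3}t)$. Each such customer costs at most one, and the customers still present at time $t$ cost $O(1)$. ∎

## Appendix C. Proof of Theorem 3

Admissibility follows from Lemma 2. By Lemma 5 and (11), $m^k_e\ge k^{3/2}$ on all lines of $S^\theta$ with probability tending to one. This gives (8).

Let $t\ge3$ and $\ell=\ln t$. Every episode that begins before $t$ has $k\le\ell$. For $\gamma>0$, define
$$f_{k,\gamma}(D)=\min\{1,\sqrt{8k/D}\}\,\mathbf 1\{D<32k/\gamma^2\}.$$
This function is nonincreasing in $D$ and nondecreasing in $k$. The lines with $D_e(s-)\ge32k/\gamma^2$ contribute at most $\gamma/2$ to (13). So whenever (13) holds and $G(x(s))\ge\gamma$,
$$G(x(s))\le2\sum_{e\in\mathcal L}x_e(s)f_{k,\gamma}(D_e(s-)).\tag{14}$$
In Line 5, $x(s)$ is a vertex of $P$. Hence, for $\gamma=d$, (14) holds whenever (13) does.

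**Part (a).** Fix $\gamma>0$. By Lemma 4, the expected cost of Line 4 in episode $k\ge k_\gamma$ is at most
$$k^{-1/3}+C(\theta)+\gamma+2k\,\mathbb P(\text{episode }k\text{ is not accurate}).$$
By Lemma 3, the total over all $k\le\ell$ is at most $(C(\theta)+\gamma)\ell+O(\ell^{2/3})$.

Outside $B_k$, Line 5 costs nothing, because $F_k$ is the optimal face. On $B_k$, put $h_k=32k/d^2+k^2$. If (13) holds and all $Q_j(s-)<k^2$, then (14) gives
$$G(x(s))\le2\sum_ex_e(s)\mathbf 1\{N_e(s-)<h_k\}.$$
The event $B_k$ is determined at time $T_{k-1}$. Therefore
$$\mathbb E\Big[\mathbf 1_{B_k}\int_{T_{k-1}}^{T_k}x_e(s)\mathbf 1\{N_e(s-)<h_k\}\,ds\Big]=\mathbb E\Big[\mathbf 1_{B_k}\int_{T_{k-1}}^{T_k}\mathbf 1\{N_e(s-)<h_k\}\,dN_e(s)\Big]\le(h_k+1)\mathbb P(B_k).$$
By Lemmas 2(a) and 6, the expected cost of Line 5 in episode $k$ is thus at most
$$T_k\beta_k+JT_k\exp(-k^2/M)+2L(h_k+1)\mathbb P(B_k).$$
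This is summable by Lemmas 5 and 6. As $\gamma$ was arbitrary, Lemma 2(b) gives $\limsup R^\theta(t)/\ln t\le C(\theta)$. This holds for every $\theta$, so the policy is reliable by Lemma 2(c). Theorem 1 supplies the matching lower limit.

**Part (b).** Line 4 costs at most $\sum_{k\le\ell}(2k+1)\le(1+\ell)^2$. Failures of (13) cost at most $33L$. Put $h=M\ell$. The expected time before $t$ during which some $Q_j\ge h$ is at most $Jt\exp(-\ell)=J$.

At all other times, $D_e(s-)\ge(N_e(s-)-\lfloor h\rfloor)^+$. By (14) and the compensator identity, the remaining times in Line 5 with $G(x(s))\ge\gamma$ cost at most
$$2L\sum_{N\ge0}f_{\ell,\gamma}\big((N-\lfloor h\rfloor)^+\big)\le2L\Big(h+1+\frac{32\ell}\gamma\Big).$$
Those with $G(x(s))<\gamma$ cost at most $\gamma t$, and nothing if $\gamma=d$. Take $\gamma=d$ or $\gamma=8\sqrt{L\ell/t}$, add the term $JM$ from Lemma 2(b), and use $J\le L$. The simpler policy has no Line 4, so its bound omits $(1+\ell)^2$.

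**Part (c).** Build an acyclic digraph whose states record the initial node of a walk, its current node, its number of arcs and its running score. Scores lie in $\delta_k\mathbb Z\cap[-n,n]$. A transition appends one arc of $\mathcal G(S_k)$, together with a label if one is required. The first arc must belong to an edge outside $S_k$.

Give a labelled transition $(e,q)$ length $y_e\mathrm{kl}^+(p_e,q)$, and all others length zero. Join a source to all initial states. Join to a sink all states that describe nonempty closed walks with score at least $-hn\delta_k$. The graph has $O(n^3L\delta_k^{-2})=O(n^3L\sqrt k)$ states and transitions. Its source–sink paths correspond to the walks $\omega\in\mathcal W_k(h)$ and have lengths $H(\omega;y,p)$.

The second condition in (11) is thus a shortest path problem. Moreover, all source–sink paths have length at least one exactly when some potential $\psi$ has $\psi(\text{source})=0$, has $\psi(\text{sink})=1$, and increases along each transition by at most its length. Sufficiency follows by telescoping. For necessity, take the distance from the source, truncated at one. These conditions are linear in $(y,\psi)$, so Line 2 is an LP of the stated size.

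Each episode starts with $O(L)$ such problems. Line 5 needs a further LP only when some $D_e$ reaches a power of two. By Jensen's inequality, this happens at most $L(1+\log_2(1+t))$ times in expectation. ∎

## Appendix D. Remaining proofs

### D.1 Proof of Lemma 1

For (a), push a small amount of flow from $\bar x$ around the cycle.

For (b), take an optimal $x$ that is positive on an edge outside $S$. The circulation $x-\bar x$ decomposes into flows on directed cycles, each agreeing in sign with $x-\bar x$. These are cycles of $\mathcal G(S)$, and one of them uses an edge outside $S$. Removing its flow from $x$ leaves a point of $P$. Since $x$ is optimal, that cycle has nonnegative gain.

For (c), a forward arc contributes $v_i+w_j-\phi_{ij}$. A backward arc contributes $-v_i-w_j$ and has $\phi_{ij}=0$. The dual variables cancel around a closed walk. ∎

### D.2 Proof of Lemma 2

Add fictitious arrivals at server $j$ with intensity $x_{0j}(t)$. The combined stream has constant intensity $c_j$. Counting processes with constant intensities in a common filtration and no common jumps are independent Poisson processes [19]. So this stream and the potential service completions drive an $M/M/1$ queue, which dominates $Q_j$ pathwise. Started empty, it lies stochastically below its geometric stationary law, whose ratio is $c_j/\mu_j\le\exp(-1/M)$.

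This proves (a) and the first condition in (1). The second follows from $D_e\le N_e$ and $\mathbb EN_e=\mathbb EX_e$. Next,
$$tV(\theta)-\theta\cdot D(t)=\int_0^tG(x(s))\,ds+\theta\cdot(X(t)-N(t))+\theta\cdot(N(t)-D(t)).$$
The middle term has mean zero and variance at most $t$. The last is nonnegative with mean at most $JM$. This gives (b). For (c), apply Chebyshev's inequality to the middle term and Markov's inequality to the other two. The probability in (4) is then $O((1+R^\xi(t))/t)$. ∎

### D.3 Proof of Proposition 1

Each $e\notin S^\theta$ closes a cycle with edges of $S^\theta$, so some point of $P$ has support $S^\theta\cup\{e\}$. Hence the coordinates $(y_e)_{e\notin S^\theta}$ of $y\in K$ can be any nonnegative numbers.

If $\xi$ agrees with $\theta$ on $S^\theta$, then for $x\in P$,
$$\xi\cdot x-V(\theta)=\sum_{e\notin S^\theta}(\xi_e-\theta_e-\phi_e)x_e.$$
So $V(\xi)>V(\theta)$ exactly when $\xi_e>\theta_e+\phi_e$ on some line outside $S^\theta$. The constraints in (6) thus reduce to $y_e\mathrm{kl}(\theta_e,\theta_e+\phi_e)\ge1$ for the lines appearing in (7). Minimizing $\phi\cdot y$ gives the formula. ∎

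### D.4 Proof of Lemma 3

For $a>0$, the process $\exp\big(-aN_e+(1-\exp(-a))X_e\big)$ is a nonnegative supermartingale starting at one. Take $a=u^{-2/5}$ and use $1-\exp(-a)\ge a-a^2/2$. Markov's inequality gives
$$\mathbb P\big(X_e(T_{k-1})\ge u,\ N_e(T_{k-1})\le u-u^{3/5}\big)\le\exp(-u^{1/5}/2).$$
The union of these events over lines and integers $u\in[\lfloor\sqrt k\rfloor,k^2]$ has negligible probability. By Lemma 2(a), so does the event that some $Q_j(T_{k-1})\ge k^{1/4}$. Outside these events, for real $u\in[\sqrt k,k^2]$, the inequality $X_e(T_{k-1})\ge u$ implies
$$D_e(T_{k-1})\ge u-1-u^{3/5}-k^{1/4}\ge u-3u^{3/5}.$$
This proves (12).

For large $k$, the use of $x^\circ$ in Line 4 contributes at least $\sigma\sum_{r<k}r^{-1/3}\ge\sigma k^{2/3}$ to $X_e(T_{k-1})$ on every line. So (12) gives $m^k_e\ge\sigma k^{2/3}/2$. By Hoeffding's inequality, the probability that $|\hat\theta_e[m]-\theta_e|>\delta_k$ for some line and some $m\in[\sigma k^{2/3}/2,k^2]$ is at most $2Lk^2\exp(-\sigma k^{2/3}\delta_k^2)$. This is negligible. ∎

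### D.5 Proof of Lemma 4

*The face.* In an accurate episode, $|p^k\cdot x-\theta\cdot x|\le\delta_k$ on $P$. The objectives in Line 1 therefore converge uniformly to $\theta\cdot x$, and for large $k$ all selected vertices are optimal.

If $f\in S^\theta$, some optimal vertex has $x_f\ge x_{\min}$. It beats every vertex with $x_f=0$ once $\sqrt{\delta_k}\,x_{\min}>2\delta_k$. This proves the claims about $S_k$ and $\bar x^k$.

*A comparison plan.* Choose $y^*$ feasible in (6) and $\eta>0$ such that $y=(1+\eta)y^*+\eta x^\circ$ has $G(y)\le C(\theta)+\gamma/2$. We claim that $y$ satisfies (10) for all large $k$ and every accurate value of $p^k$.

Suppose not. Since $|y|\le k$ eventually, there are infinitely many $k$, accurate vectors $p^k$ and walks $\omega_k\in\mathcal W_k(5)$ with $H(\omega_k;y,p^k+2\delta_k)<1$. Pass to a subsequence on which the underlying walk is fixed and its labels converge.

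Value the labelled passages at the limit labels $q$, and all other arcs according to $\theta$. The resulting gain is nonnegative, and lower semicontinuity gives $\sum_{(e,q)}y_e\mathrm{kl}^+(\theta_e,q)\le1$.

Split the walk into directed cycles. By Lemma 1(c), those inside $S^\theta$ have gain zero. Hence one of the cycles using an edge outside $S^\theta$ has nonnegative gain. It passes each labelled line only once. Put $\xi_e=\max\{\theta_e,q\}$ on its labelled lines and $\xi_e=\theta_e$ elsewhere. The cycle then has nonnegative $\xi$-gain, and $\sum_ey_e\mathrm{kl}(\theta_e,\xi_e)\le1$. All these divergences are finite, because $y$ is positive on lines.

By Lemma 1(c), the cycle has negative $\theta$-gain. So $\xi_e>\theta_e$ on one of its labelled lines, and finiteness of the divergence forces $\xi_e<1$. Raise this coordinate slightly, so that the gain becomes positive while $\sum_ey_e\mathrm{kl}(\theta_e,\xi_e)<1+\eta$. Lemma 1(a), applied to an optimal point with support $S^\theta$, shows that $\xi\in\Delta(\theta)$. This contradicts the feasibility of $y^*$ and proves the claim.

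*The cost.* In an accurate episode, $G(z)\le\hat G_k(z)\le G(z)+4\delta_k|z|$ for all $z\in K$. Therefore, for large $k$,
$$G(y^k)\le\hat G_k(y^k)\le\hat G_k(y)\le G(y)+4\delta_k|y|\le C(\theta)+\gamma.\qquad∎$$

### D.6 Proof of Lemma 5

Let $k_0=\lceil\sqrt k\rceil$. By Lemma 3, outside an event of negligible probability, all episodes $r\in[k_0,k]$ are accurate and (12) holds in episode $k$. Assume this, and take $k$ large. By Lemma 4 with $\gamma=1$, each of these episodes has $S_r=S^\theta$ and a feasible plan with $G(y^r)\le C(\theta)+1$.

*Lines in $S^\theta$.* Here $X_e(T_{k-1})\ge(x_{\min}/|\mathcal E|)\sum_{r=k_0}^{k-1}r$. By (12), $m^k_e$ is of order $k^2$. Since $b_k/\delta_k^2=O(k^{3/2})$, the first condition in (11) holds.

*Lines outside $S^\theta$.* Put $\bar y=\sum_{r=k_0}^{k-1}y^r$. By (2), $\bar y_e=O(k)$ on these lines. Also $X_e(T_{k-1})\ge\bar y_e+\sigma k^{2/3}$. Since $3/5<2/3$, (12) yields
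$$m^k_e\ge\bar y_e+\sigma k^{2/3}/2.\tag{15}$$

Now fix $\omega\in\mathcal W_k(2)$. We bound the evidence from the two terms in (15) separately.

For $k_0\le r<k$, replace each label $q$ by $[q]_r$ to obtain an exit walk $\omega_r$ of episode $r$. Each label decreases by at most $\delta_r$, and $|[p^k_e]_k-[p^r_e]_r|\le3\delta_r$. Hence $\omega_r\in\mathcal W_r(5)$. Moreover, $p^k\le p^r+2\delta_r$. Monotonicity of $\mathrm{kl}^+$ and (10) give
$$H(\omega;y^r,p^k)\ge H(\omega_r;y^r,p^r+2\delta_r)\ge1.\tag{16}$$

Next, let $\phi_{\min}=\min_{e\notin S^\theta}\phi_e$. By Lemma 1(c), the $\theta$-gain of $\omega$ is at most $-\phi_{\min}$. Its score is at least $-2n\delta_k$, and $|[p^k_e]_k-\theta_e|\le2\delta_k$. Thus
$$\sum_{(e,q)\in\omega}(q-\theta_e)\ge\phi_{\min}-4n\delta_k.$$
For large $k$, some label therefore has $q-p^k_e\ge\phi_{\min}/(2n)$. By Pinsker's inequality, $\mathrm{kl}^+(p^k_e,q)\ge\phi_{\min}^2/(2n^2)$ for this label. Together with (15) and (16), this gives
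$$H(\omega;m^k,p^k)\ge k-k_0+\frac{\sigma\phi_{\min}^2}{4n^2}\,k^{2/3}>b_k$$
for large $k$, uniformly in $\omega$. So the second condition in (11) holds as well. ∎

### D.7 Proof of Lemma 6

*The face contains an optimal solution.* For $m\ge1$,
$$\mathbb E\exp\big(m\,\mathrm{kl}(\hat\theta_e[m],\theta_e)\big)\le\sum_{r=0}^m\binom mr\Big(\frac rm\Big)^r\Big(1-\frac rm\Big)^{m-r}\le m+1.$$
Let $Z_e=\max_{1\le m\le k^2}m\,\mathrm{kl}(\hat\theta_e[m],\theta_e)$. The $Z_e$ are independent, and $\mathbb E\exp(Z_e)\le(k^2+1)^2$. By Markov's inequality, $\sum_eZ_e\le b_k$ except with probability at most $\exp(-k)/(k^2+1)$.

Suppose that $\sum_eZ_e\le b_k$ and that (11) holds. Pinsker's inequality gives $|p^k_e-\theta_e|\le\delta_k$ on the lines of $S_k$. If $S^\theta\not\subseteq S_k$, take the cycle from Lemma 1(b) and label its lines outside $S_k$ by $[\theta_e]_k$. Starting it at an arc outside $S_k$ gives a walk $\omega\in\mathcal W_k(2)$. Each labelled line occurs once, so $H(\omega;m^k,p^k)\le\sum_eZ_e\le b_k$. This contradicts (11).

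Hence $F_k$ contains an optimal solution whenever $\sum_eZ_e\le b_k$. This is trivially also true when $F_k=P$.

*The indices are valid.* By Markov's inequality, fewer than $2^{5k}$ customers arrive by time $T_k$, except with probability at most $3\exp(-2k)$. By Hoeffding's inequality, $|\hat\theta_e[m]-\theta_e|\le\sqrt{k/m}$ for all lines and all powers of two $m<2^{5k}$, except with probability at most $10Lk\exp(-2k)$. When both statements hold,
$$0\le U_e(s)-\theta_e\le\min\Big\{1,\sqrt{8k/D_e(s-)}\Big\}.$$
If $F_k$ also contains an optimal solution, then $V(\theta)\le U(s)\cdot x(s)$, and (13) follows. We may thus take
$$\beta_k=\frac{\exp(-k)}{k^2+1}+(10Lk+3)\exp(-2k),$$
for which $\sum_kT_k\beta_k\le25.1L+7.7\le33L$. ∎
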